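# A SHORT PROOF OF THE EXACTNESS OF SEMIDEFINITE RELAXATIONS OVER STRUCTURED WEIGHTED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main exactness theorem of Sojoudi and Lavaei for optimization problems with graph structure. In these problems, the objective and constraints depend on the squared moduli of complex variables and, in a nondecreasing way, on weighted cross terms attached to the edges of a graph. The theorem says that the semidefinite relaxation and its cycle-based reduction are exact when the graph splits into edge-disjoint subgraphs of four prescribed types, with no basis cycle divided among them. The proof rests on one formula: keep one real coordinate of each Gram vector and replace the others by their length. The Cauchy–Schwarz inequality then handles bridges and cycles together, and no auxiliary relaxation is needed. The proof also closes a gap, since the auxiliary relaxation used in the original argument turns out to be inexact on a cycle of length four.

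**Key words.** semidefinite programming, exact relaxation, complex optimization, graph theory, rank-one rounding

**AMS subject classifications.** 90C22, 90C26, 90C35

## 1. Introduction.

A semidefinite programming (SDP) relaxation replaces the rank-one matrix $\mathbf{x}\mathbf{x}^H$ in an optimization problem by an arbitrary positive semidefinite matrix. This usually yields only a lower bound, but sparsity and sign patterns in the coefficients can force the bound to be exact. Such patterns were found for real quadratic programs in [13, 6], and for complex programs arising from tree-shaped power networks in [3, 12].

Sojoudi and Lavaei [9] recorded these patterns in a graph whose edges carry sets of weights. Their main theorem [9, Theorem 11] concerns complex problems that are monotone in their cross terms. It asserts exactness when the graph is assembled from four types of subgraphs without creating new cycles. Its proof draws on a separate theorem for each type, on a rank characterization of exactness, and on an "expanded" second-order cone program (SOCP) analyzed in an appendix.

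The aim here is to prove the same theorem directly, by turning every feasible matrix into a feasible vector that is at least as good. Section 2 describes the problem and the earlier work, and ends with an outline of the argument.

## 2. Problem Statement and Contributions.

### 2.1. Notations.

NOTATION 1. *The imaginary unit is $\mathrm{i}$. The symbols $\bar c$, $M^H$ and $|\mathbf{w}|$ denote conjugation, conjugate transposition and the Euclidean norm. For a subgraph $\mathcal{H}$, the principal submatrix of $X$ on the vertices of $\mathcal{H}$ is written $X\{\mathcal{H}\}$.*

DEFINITION 1. *A set of complex numbers is* sign definite *if it lies in a closed half-plane whose boundary passes through $0$. Equivalently, some line weakly separates the set from its negative. A* ray *is a set $\{tu : t\ge 0\}$ with $|u|=1$.*

DEFINITION 2. *The* sum *of several cycles is the symmetric difference of their edge sets. A* cycle basis *is a minimal family of cycles such that every cycle is a sum of some of them. A graph is* weakly cyclic *if no edge lies on two different cycles.*

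DEFINITION 3. *The* blocks *of a graph are its bridges and its maximal 2-connected subgraphs.*

Two textbook facts about blocks will be used [5, Section 3.1]:

- **(B1)** Two distinct edges belong to the same block if and only if some cycle contains both.
- **(B2)** The blocks can be listed so that each shares at most one vertex with the union of its predecessors.

### 2.2. Problem Statement.

Let $\mathcal{G}$ be a simple graph on $\{1,\dots,n\}$ with a fixed cycle basis $\mathcal{O}_1,\dots,\mathcal{O}_p$. Each edge $(i,j)$ carries a finite weight set $\mathcal{C}_{ij}\subset\mathbb{C}$, and $\mathcal{C}_{ji}$ denotes the conjugate set. For a Hermitian matrix $X$, form the vectors

$$l_1(X)=(X_{ii})_{i},\qquad l_2(X)=\big(\mathrm{Re}\{cX_{ij}\}\big)_{(i,j)\in\mathcal{G},\ c\in\mathcal{C}_{ij}}.$$

Since $\mathrm{Re}\{cX_{ij}\}=\mathrm{Re}\{\bar cX_{ji}\}$, an edge may be read in either direction.

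Put $F_t(X)=f_t(l_1(X),l_2(X))$ for $t=0,\dots,m$. Throughout the paper, **each $f_t$ is nondecreasing in every entry of its second argument**. Neither convexity nor continuity is assumed. The problem is

$$\min_{\mathbf{x}\in\mathcal{D}^n}\ F_0(\mathbf{x}\mathbf{x}^H)\quad\text{s.t.}\quad F_t(\mathbf{x}\mathbf{x}^H)\le 0,\quad t=1,\dots,m, \tag{2.1}$$

where $\mathcal{D}$ is $\mathbb{R}$ or $\mathbb{C}$. When $\mathcal{D}=\mathbb{R}$, the weights are taken to be real.

Each relaxation replaces $\mathbf{x}\mathbf{x}^H$ by a Hermitian matrix $X$ over $\mathcal{D}$ and adds a semidefiniteness requirement:

- **SDP relaxation:** $X\succeq0$.
- **Reduced SDP relaxation:** $X\{\mathcal{H}\}\succeq0$ whenever $\mathcal{H}$ is a basis cycle or a bridge.
- **SOCP relaxation:** $X\{(i,j)\}\succeq0$ for every edge.

The last two are understood to include $X_{ii}\ge0$, which matters only at isolated vertices. Optimal values are infima and need not be attained. Every edge is a bridge or lies on a basis cycle, so

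$$f^*_{\rm SOCP}\le f^*_{\text{r-SDP}}\le f^*_{\rm SDP}\le f^*, \tag{2.2}$$

where $f^*$ is the value of (2.1). A relaxation is *exact* if its value equals $f^*$.

An edge has the *sign* $\sigma_{ij}\in\{\pm1,\pm\mathrm{i}\}$ if $\sigma_{ij}c$ is real and nonnegative for every $c\in\mathcal{C}_{ij}$. Then $\sigma_{ji}=\bar\sigma_{ij}$, and $\mathcal{C}_{ij}$ lies on a ray. An edge whose weights all vanish is given the sign $-1$. A cycle $\mathcal{O}$ whose edges have signs is *balanced* if

$$\prod_{(i,j)\in\mathcal{O}}(-\sigma_{ij})=1, \tag{2.3}$$

with the edges oriented consistently around $\mathcal{O}$. The four types of subgraphs in [9] are:

- **Type I:** acyclic, with sign definite weight sets.
- **Type II:** weakly cyclic, with every edge of sign $\mathrm{i}$ or $-\mathrm{i}$.
- **Type III:** bipartite and weakly cyclic, with every edge of sign $1$ or $-1$.
- **Type IV:** every edge has a sign, and every basis cycle contained in the subgraph is balanced.

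### 2.3. Related Work.

The closest results, and the ideas borrowed from them, are as follows.

- **Balanced graphs.** The choice $x_i=\sqrt{X_{ii}}$ for nonpositive weights is due to Zhang [13] and to Kim and Kojima [6]. It is combined in [9] with a change of phases, known in graph theory as switching [11]. Lemma 3 below is that argument, with the passage from basis cycles to all cycles written out. A dual approach to real sign conditions appears in [1].
- **Trees.** Type I is treated through duality in [3], under additional assumptions, and by an edge-by-edge construction in [9]. See also the survey [8].
- **Cycles.** Lossless power networks on a cycle are studied in [12], and synchronization on a cycle in [4, Appendix A]. Real semidefinite completion on a cycle is governed by inequalities between angles [2]. Tanigawa [10] obtains rank-two completions for signed graphs with two excluded minors. Type III can be deduced from his result, whose proof uses a structure theorem for signed graphs.
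- **Gluing.** Joining exact pieces at single vertices is part of [9]. It has recently been developed for real quadratic programs in [7].

The idea of singling out a vertex of a cycle, and making its row in a factor of $X$ real, comes from the appendix of [9]. The map $(a,\mathbf{w})\mapsto(a,|\mathbf{w}|)$ used below is the familiar passage to cylindrical coordinates. On unit vectors it records the angle from a fixed axis, so it is closely related to the inequalities of [2].

### 2.4. Contributions.

The new step is the observation that this one map settles Types I, II and III at once. It is Lemma 1 in Section 3, and it takes the place of the tree construction, the conversion of real weights into imaginary ones, and the expanded SOCP with its appendix. Section 4 deduces the main theorem, and Section 5 treats real variables. Only (B1), (B2) and elementary linear algebra are assumed.

Section 6 shows that one auxiliary assertion of [9, Theorem 10(v)], the exactness of the expanded SOCP, fails on a four-cycle. That assertion is not part of the main theorem, but the original proof for Types II and III relies on it. The proof given here does not.

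## 3. Rounding of a Semidefinite Matrix.

DEFINITION 4. *A vector $\mathbf{x}$ indexed by the vertices of a subgraph $\mathcal{H}$ is a* rounding of $X$ on $\mathcal{H}$ *if*

$$|x_i|^2=X_{ii},\qquad \mathrm{Re}\{c\,x_i\bar x_j\}\le \mathrm{Re}\{cX_{ij}\}$$

*for every vertex $i$ of $\mathcal{H}$, every edge $(i,j)$ of $\mathcal{H}$ and every $c\in\mathcal{C}_{ij}$.*

A rounding on $\mathcal{G}$ satisfies $F_t(\mathbf{x}\mathbf{x}^H)\le F_t(X)$ for all $t$, by monotonicity. In view of (2.2), **a relaxation is exact if each of its feasible points has a rounding on $\mathcal{G}$ with entries in $\mathcal{D}$.**

Given complex numbers $d_i$ of modulus one, a *change of phases* replaces $X_{ij}$ by $\bar d_id_jX_{ij}$ and each $c\in\mathcal{C}_{ij}$ by $d_i\bar d_jc$. It preserves the diagonal, the products $cX_{ij}$, and the semidefiniteness of principal submatrices. If $\mathbf{x}$ is a rounding for the new data, then $(d_ix_i)$ is a rounding for the old data. Phases may therefore be changed freely.

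LEMMA 1. *Suppose that $X\{\mathcal{H}\}\succeq0$ and that $\mathcal{H}$ has a vertex $r$ with two properties:*

*i) All weights on the edges of $\mathcal{H}$ not containing $r$ are real and nonpositive.*

*ii) The union of the sets $\mathcal{C}_{jr}$, over the neighbors $j$ of $r$ in $\mathcal{H}$, is sign definite.*

*Then $X$ has a complex rounding on $\mathcal{H}$.*

*Proof:* Changing the phase at $r$ alone rotates the union in (ii) and does not affect (i). Hence we may assume that $\mathrm{Im}\{c\}\ge0$ for every $c$ in this union.

Write $X\{\mathcal{H}\}=LL^H$. After multiplying $L$ on the right by a unitary matrix, its row $r$ is $(a_r,0,\dots,0)$ with $a_r\ge0$. Let $a_j+\mathrm{i}b_j$ be the first entry of row $j$. Let $\mathbf{w}_j$ be the real vector that lists $b_j$ and then the real and imaginary parts of the other entries of that row. Thus

$$\mathrm{Re}\{X_{ij}\}=a_ia_j+\mathbf{w}_i^T\mathbf{w}_j,\qquad X_{jr}=a_r(a_j+\mathrm{i}b_j),\qquad \mathbf{w}_r=0.$$

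Define

$$\boxed{\,x_j=a_j+\mathrm{i}\,|\mathbf{w}_j|\,} \tag{3.1}$$

Then $|x_j|^2=X_{jj}$. For a weight $c\le0$ on an edge $(i,j)$ not containing $r$, the Cauchy–Schwarz inequality gives

$$\mathrm{Re}\{c(x_i\bar x_j-X_{ij})\}=c\,\big(|\mathbf{w}_i||\mathbf{w}_j|-\mathbf{w}_i^T\mathbf{w}_j\big)\le0.$$

For $c\in\mathcal{C}_{jr}$, the relations $x_r=a_r$ and $b_j\le|\mathbf{w}_j|$ give

$$\mathrm{Re}\{c(x_j\bar x_r-X_{jr})\}=-\mathrm{Im}\{c\}\,a_r\,\big(|\mathbf{w}_j|-b_j\big)\le0.\qquad■$$

Formula (3.1) involves no division, so singular matrices and zero diagonal entries need no separate treatment.

## 4. Complex-Valued Optimization Problems.

In this section $\mathcal{D}=\mathbb{C}$. Roundings are first built on small pieces of the graph and then joined.

### 4.1. Single Edge or Single Cycle.

LEMMA 2. *Let $\mathcal{H}$ be an edge with a sign definite weight set, or a cycle each of whose weight sets lies on a ray. If $X\{\mathcal{H}\}\succeq0$, then $X$ has a rounding on $\mathcal{H}$.*

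*Proof:* For an edge, apply Lemma 1 with either endpoint as $r$.

For a cycle, let $r$ be any vertex. Deleting $r$ leaves a path. Walk along this path, choosing the phase of each new vertex so that the weights of the edge just crossed become real and nonpositive. The weights on the two edges at $r$ lie on two rays, and any two rays form a sign definite set. Hence Lemma 1 applies. ■

The length of the cycle and the directions of its rays play no role. This is why Types II and III need not be distinguished.

### 4.2. Balanced Graph with Real and Imaginary Edge Weights.

LEMMA 3. *Suppose that every edge of $\mathcal{H}$ has a sign and that every cycle of $\mathcal{H}$ is a sum of balanced cycles of $\mathcal{H}$. Then every feasible point $X$ of the SOCP relaxation has a rounding on $\mathcal{H}$. The rounding can be taken real if all signs are real.*

*Proof:* A change of phases with $d_i\in\{\pm1,\pm\mathrm{i}\}$ multiplies $\sigma_{ij}$ by $\bar d_id_j$ and preserves (2.3). Use it to give the sign $-1$ to every edge of a spanning forest $\mathcal{T}$ of $\mathcal{H}$. If all signs are real, the values $d_i=\pm1$ suffice.

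Let $S$ be a set of edges outside $\mathcal{T}$ that meets every balanced cycle in an even number of edges. Taking sums shows that it meets every cycle evenly. But any edge of $S$ closes a cycle with $\mathcal{T}$ that meets $S$ once. So $S$ is empty.

By (2.3), this applies first to the set of edges with imaginary sign, and then to the set of edges with sign $+1$. All signs are therefore $-1$, which means that all weights are nonpositive. Since $\mathrm{Re}\{X_{ij}\}\le\sqrt{X_{ii}X_{jj}}$ on every edge, $x_i=\sqrt{X_{ii}}$ is a rounding. ■

### 4.3. General Graph.

The following is the main theorem of [9], together with a statement about the SOCP relaxation.

THEOREM 1. *Let $\mathcal{D}=\mathbb{C}$. Suppose that $\mathcal{G}$ is a union of edge-disjoint subgraphs $\mathcal{G}_1,\dots,\mathcal{G}_\omega$, each of Type I, II, III or IV, and that every basis cycle lies in one of them. Then every feasible point of the reduced SDP relaxation has a rounding on $\mathcal{G}$, and*

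$$f^*_{\text{r-SDP}}=f^*_{\rm SDP}=f^*.$$

*If only Types I and IV occur, the SOCP relaxation is exact as well.*

*Proof:* Let $X$ be feasible for the reduced SDP relaxation.

*Step 1: Each block lies in one subgraph.* Write an arbitrary cycle $\mathcal{O}$ as a sum of basis cycles. The part of $\mathcal{O}$ in $\mathcal{G}_s$ is the sum of those summands that lie in $\mathcal{G}_s$. All its degrees are even, so it is either empty or the whole of $\mathcal{O}$. Thus every cycle lies in a single $\mathcal{G}_s$ and is a sum of basis cycles of that subgraph. By (B1), every block also lies in a single $\mathcal{G}_s$.

*Step 2: Each block has a rounding.* Let $\mathcal{B}\subseteq\mathcal{G}_s$ be a block. There are three cases.

- If $\mathcal{G}_s$ is of Type IV, apply Lemma 3 to $\mathcal{G}_s$, as Step 1 permits, and restrict the rounding to $\mathcal{B}$.
- If $\mathcal{B}$ is a bridge, its weight set is sign definite, and Lemma 2 applies.
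- Otherwise $\mathcal{G}_s$ is of Type II or III, and an edge $e$ of $\mathcal{B}$ lies on exactly one cycle. By (B1), this cycle is $\mathcal{B}$. Some basis cycle must contain $e$, so $\mathcal{B}$ is a basis cycle and $X\{\mathcal{B}\}\succeq0$. Its weight sets lie on rays, and Lemma 2 applies.

*Step 3: The roundings can be joined.* Take the blocks in the order of (B2). A rounding remains a rounding when multiplied by a scalar of modulus one, and any two roundings have the same modulus at a common vertex. Hence the rounding on each new block can be rotated to agree with the vector already built at their shared vertex, if there is one. Put $x_i=\sqrt{X_{ii}}$ at isolated vertices. The result is a rounding on $\mathcal{G}$.

If only Types I and IV occur, the third case of Step 2 does not arise. The argument then uses only the constraints of the SOCP relaxation. ■

Taking $\omega=1$ recovers Theorems 6, 8 and 9 of [9], as well as the statements about the SDP and reduced SDP relaxations in its Theorem 10(v). The proof also allows weights in arbitrary directions on the cycles.

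COROLLARY 1. *Let $\mathcal{D}=\mathbb{C}$ and let $\mathcal{G}$ be weakly cyclic. Suppose that the weight set of each bridge is sign definite and that every other weight set lies on a ray. Then every feasible point of the reduced SDP relaxation has a rounding on $\mathcal{G}$, and $f^*_{\text{r-SDP}}=f^*_{\rm SDP}=f^*$.*

*Proof:* As in Step 2, every block is a bridge or a basis cycle. Apply Lemma 2 and Step 3. ■

## 5. Real-Valued Optimization Problems.

The real exactness theorem [9, Theorem 2] is already contained in Lemma 3.

THEOREM 2. *Let $\mathcal{D}=\mathbb{R}$. If every edge has sign $1$ or $-1$ and every basis cycle is balanced, then $f^*_{\rm SOCP}=f^*_{\text{r-SDP}}=f^*_{\rm SDP}=f^*$.*

*Proof:* Lemma 3 with $\mathcal{H}=\mathcal{G}$ gives a real rounding of every feasible point of the SOCP relaxation. ■

When balance fails, a complex rounding can still bound the rank of a real solution.

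COROLLARY 2. *Let $\mathcal{D}=\mathbb{R}$, let $\mathcal{G}$ be weakly cyclic, and suppose that every edge lying on a cycle has a sign. If the SDP relaxation has an optimal solution, then it has one of rank at most two.*

*Proof:* Every real set is sign definite in the sense of Definition 1. Hence Corollary 1 gives a complex rounding $\mathbf{x}$ of an optimal $X$. The real matrix $\mathrm{Re}\{\mathbf{x}\mathbf{x}^H\}$ is positive semidefinite and has rank at most two. Since the weights are real, it has the same images under $l_1$ and $l_2$ as $\mathbf{x}\mathbf{x}^H$. It is therefore feasible and optimal. ■

This is [9, Theorem 5] without the assumption that $\mathcal{G}$ is bipartite.

## 6. Examples.

**Example 1:** Let $\mathcal{G}$ be the cycle with edges $(1,2),(2,3),(3,4),(1,4)$, each with the single weight $\mathrm{i}$. Consider

$$\min_{\mathbf{x}\in\mathbb{C}^4}\ \mathrm{Re}\{\mathrm{i}(x_1\bar x_2+x_2\bar x_3+x_3\bar x_4+x_1\bar x_4)\}\quad\text{s.t.}\quad |x_1|=\dots=|x_4|=1.$$

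The objective equals $\mathrm{Re}\{\mathrm{i}x_1(\bar x_2+\bar x_4)\}+\mathrm{Re}\{\mathrm{i}\bar x_3(x_2-x_4)\}$. Minimizing over $x_1$ and $x_3$ leaves $-|x_2+x_4|-|x_2-x_4|$, so $f^*=-2\sqrt2$. The graph is of Type II, and Theorem 1 shows that the SDP and reduced SDP relaxations have this value.

For this problem, the expanded SOCP [9, (5.10)] minimizes $\sum(V_{ij}-V_{ji})$ over the four listed edges, subject to

$$U_{ii}+W_{ii}=1,\qquad U_{ii},W_{ii}\ge0,\qquad W_{44}=0,\qquad V_{ij}^2\le U_{ii}W_{jj}.$$

The last inequality is imposed for every ordered pair of adjacent vertices. Take

$$W_{11}=U_{22}=W_{33}=U_{44}=1,\qquad V_{21}=V_{43}=V_{41}=1,\qquad V_{23}=-1,$$

and set all other variables to zero. This point is feasible and has value $-4<f^*$. The expanded SOCP is therefore not exact, contrary to [9, Theorem 10(v)].

The failure comes from the last step of the appendix of [9], which deletes one vertex from a double cover of the cycle and takes the remainder to be acyclic. This is correct for an odd cycle, whose cover is a single cycle. The cover of an even cycle consists of two disjoint cycles, and one of them survives.

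**Example 2:** Let $\mathcal{D}=\mathbb{C}$ and let $\mathcal{G}$ be a wheel. Give the rim edges nonpositive weights, and give each spoke real weights of both signs. Theorem 1 does not apply, since the wheel is a single block that is not weakly cyclic and its spokes have no sign. Nevertheless, Lemma 1 with the hub as $r$ shows that the SDP relaxation is exact.

## 7. Conclusions.

The main exactness theorem of Sojoudi and Lavaei follows from the rounding formula (3.1), the standard change of phases for balanced graphs, and the decomposition of a graph into blocks. Under the hypotheses of that theorem, every feasible matrix of the reduced SDP relaxation is turned explicitly into a feasible vector that is at least as good. The argument treats even and odd cycles alike, and so it also covers the case in which the original auxiliary relaxation fails.

## REFERENCES

[1] G. Azuma, M. Fukuda, S. Kim, and M. Yamashita, *Exact SDP relaxations for quadratic programs with bipartite graph structures*, Journal of Global Optimization, 86 (2023), pp. 671–691.

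[2] W. Barrett, C. R. Johnson, and P. Tarazaga, *The real positive definite completion problem for a simple cycle*, Linear Algebra and Its Applications, 192 (1993), pp. 3–31.

[3] S. Bose, D. F. Gayme, K. M. Chandy, and S. H. Low, *Quadratically constrained quadratic programs on acyclic graphs with application to power flow*, arXiv:1203.5599, (2012).

[4] N. Boumal, *A Riemannian low-rank method for optimization over semidefinite matrices with block-diagonal constraints*, arXiv:1506.00575, (2015).

[5] R. Diestel, *Graph Theory*, 5th ed., Springer, 2017.

[6] S. Kim and M. Kojima, *Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations*, Computational Optimization and Applications, 26 (2003), pp. 143–154.

[7] M. Kojima, S. Kim, and N. Arima, *Local-to-global exactness of SDP relaxations for sparse QCQPs*, arXiv:2606.21823, (2026).

[8] S. H. Low, *Convex relaxation of optimal power flow, Part II: Exactness*, arXiv:1405.0814, (2014).

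[9] S. Sojoudi and J. Lavaei, *Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure*, SIAM Journal on Optimization, 24 (2014), pp. 1746–1778. Numbering and comments above refer to the authors' manuscript, whose theorems are numbered 1–11.

[10] S. Tanigawa, *The signed positive semidefinite matrix completion problem for odd-$K_4$ minor free signed graphs*, arXiv:1603.08370, (2016).

[11] T. Zaslavsky, *Biased graphs. I. Bias, balance, and gains*, Journal of Combinatorial Theory, Series B, 47 (1989), pp. 32–52.

[12] B. Zhang and D. Tse, *Geometry of injection regions of power networks*, IEEE Transactions on Power Systems, 28 (2013), pp. 788–797.

[13] S. Zhang, *Quadratic maximization and semidefinite relaxation*, Mathematical Programming, 87 (2000), pp. 453–465.
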